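\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eapp}{\varepsilon_{\mathrm{app}}}

\title{Filtered Diffusion Sampling for Contextual Portfolio Optimization:\\ Sharp Guarantees Free of the Number of Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what the training loss of a conditional diffusion model guarantees about portfolio risk. We add a spectral filter to the standard sampler and bound the error in the law of every portfolio return by an explicit integral of the excess loss across noise levels. The bound holds for every bounded return distribution and every network. Up to a constant factor, no procedure can improve it, for any loss profile satisfying a doubling condition. As a consequence, an excess loss of $\delta^2$ \emph{per asset} yields mean--variance and mean--CVaR portfolios within $O(\sqrt\kappa\,\delta\log(1/\delta))$ of optimal, where $\kappa$ measures concentration relative to equal weights. Neither this bound nor the number of network evaluations depends on the number of assets. Without the filter the error can be of constant order, and early stopping cannot bring it below order $\delta^{2/3}$, up to a logarithm. For nonlinear factor models with dependent, non-Gaussian residuals, we obtain a finite-sample guarantee that does not deteriorate as assets are added.
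\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model is trained to remove Gaussian noise from data. It generates new data by applying the trained denoiser repeatedly, starting from pure noise \cite{ho}. When the denoiser also receives side information, the model becomes a scenario generator for a conditional distribution. This makes it a natural first stage for contextual stochastic optimization.

Gao, He, He and Zha \cite{source} apply this idea to portfolio selection. They treat each of $D$ stocks as a token of a transformer and condition it on that stock's own factors. The generated returns then enter mean--variance and mean--CVaR programs with transaction costs. Their theory asks how the training loss controls the quality of the resulting portfolio. They bound the suboptimality gap by the 2-Wasserstein distance between the true and generated return vectors. They then bound this distance by a multiple of the twelfth root of a sum that includes the training loss and $D/N$, where $N$ is the number of denoising steps.

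The difficulty is that the training loss is a sum over assets. A network that makes a small error on each asset has an excess loss proportional to $D$, and for large $D$ such a bound says nothing. The general guarantees in relative entropy have the same limitation \cite{chenchewi,benton}. The danger is real, because a generated path can leave the region on which the network was trained, and the network may then send it anywhere. An investor, however, needs only the laws of portfolio returns. We ask how accurately the loss determines these laws, and which sampler attains that accuracy.

Our answer rests on two observations. First, a diversified portfolio averages out the injected noise, so its return is settled early in the reverse process. Second, after signal-to-noise ratio $s$, a correct path moves by at most about $s^{-1/2}$ in any fixed direction, although it may still move far in norm. The length of one path therefore says little about whether it has gone wrong. But a group of paths that would distort some portfolio creates a large eigenvalue in the second-moment matrix of the batch. Our sampler finds such groups and freezes them.

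Our contributions are as follows.

\begin{itemize}
\item We prove a sharp relation between training loss and portfolio risk. Measure returns in units of the price limit, and let $\cE(s)$ be the excess loss accumulated up to signal-to-noise ratio $s$. For all long-only portfolios with $\|\omega\|_2^2\le h$ at once, the filtered sampler recovers the law of the return with 1-Wasserstein error of order at most
\begin{equation}\label{eq:intro}
\int_0^1\sqrt{\min\{1,\cE(h/r^2)\}}\,dr,
\end{equation}
plus a numerical error chosen by the user (Theorem~\ref{thm:main}). We assume no density, smoothness or factor structure, and no regularity of the network. For every loss profile satisfying a doubling condition, \eqref{eq:intro} is also a lower bound for all procedures, up to a constant (Theorem~\ref{thm:lower}).

\item We deduce that the loss per asset controls decisions. If its excess is $\delta^2$ and $\kappa=hD$, the suboptimality gap is $O(\sqrt\kappa\,\delta\log(1/\delta))$ (Theorem~\ref{thm:gap}). Errors in expected returns alone can cost $\sqrt\kappa\,\delta$, so variance and tail risk cost at most a logarithmic factor more. The standard sampler can fail completely when $\delta^2$ is of order $(\log D)/D$, and no choice of stopping level attains our rate (Theorem~\ref{thm:ddpm}).

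\item We give a guarantee from data to decisions for token-wise factor models (Theorem~\ref{thm:stat}). The required number of trading days does not grow with $D$, and the network never has to learn the law of the $D$ residuals.
\end{itemize}

\subsection{Related Work}

For arbitrary targets and networks, the standard analysis bounds the total variation error by the square root of the total excess loss, plus a discretization term \cite{chenchewi,benton}. Wasserstein bounds can tolerate a fixed error per coordinate when the target is log-concave or the scores satisfy Lipschitz-type conditions \cite{gnz,koike}. Other work removes the dimension from the discretization error, using the entropy of the target \cite{abz} or smooth test functions \cite{debortoli}. Related results hold for projections of Langevin samplers \cite{cpw}. Sampling the full law needs about $\sqrt D$ score queries or more in the worst case \cite{xp}. Our main concern is the network's error rather than the discretization error.

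The closest argument is that of Oko, Akiyama and Suzuki \cite{oko}. They obtain a 1-Wasserstein bound by treating dyadic noise levels separately and limiting how far each path can move. We borrow this multiscale decomposition. Their pathwise limit is of order $\sqrt{D/s}$. The filter replaces it by a directional limit of order $1/\sqrt s$, which removes the dimension.

The filtering step comes from robust mean estimation \cite{dkk,scv}. Nietert et al.\ \cite{nietert} use such methods to estimate a contaminated distribution in max-sliced Wasserstein distance. We apply the filter to the increments of the sampler's own paths, at every scale. The directional variance bound is a basic fact of stochastic localization \cite{eldan,em}, whose parametrization of diffusion models we follow \cite{montanari}. It is also known that global features emerge at very high noise in high dimensions \cite{biroli}, and schedules and loss weights that emphasize high noise are used in practice \cite{hoogeboom,hang}.

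On the statistical side, rates for conditional diffusion models over smoothness classes have the dimension in the exponent \cite{fu}. Chen et al.\ \cite{dfm} reduce this to a polynomial prefactor for linear factor models with Gaussian residuals. These works estimate the full law, which is a stronger goal than ours. Xie et al.\ \cite{xie} adapt a generator's training objective to a given decision problem. Our training and sampling do not use the investor's objective, so one set of scenarios serves all investors, as intended in \cite{source}.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:method} describes the sampler, and Section~\ref{sec:error} presents the results. Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

Let $X=(x_1,\dots,x_D)'\in\mathbb R^{D\times K}$ be today's factor matrix and $R\in\mathbb R^D$ tomorrow's return vector. Write $P_x$ for the law of $R$ given $X=x$. The model in \cite{source} is $R=f(X)+u$ with an independent shock $u$. Until Section~\ref{sec:stat} we assume only the following.

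\begin{assumption}\label{ass:bounded}
$R\in[-1,1]^D$.
\end{assumption}

After a change of units, this holds under daily price limits or winsorization, both of which are present in \cite{source}. Section~\ref{sec:upper} explains how to handle heavy tails.

We write $\|\cdot\|$ for the Euclidean norm and $a\wedge b=\min\{a,b\}$. The letter $C$ denotes a universal constant that may change from line to line. For $h\ge 1/D$, put
\[
\cW_h=\{\omega:\|\omega\|_1\le1,\ \|\omega\|^2\le h\},\qquad \kappa=hD\ge1 .
\]
Thus $h$ bounds the Herfindahl index of the portfolio. Equal weights give $\kappa=1$. A fully invested long-only portfolio with weights at most $\kappa/D$ lies in $\cW_h$, and $\cW_1$ contains every fully invested long-only portfolio.

The investor has a compact feasible set $\cW\subseteq\cW_h$ and a continuous cost $c(\omega)$, such as a proportional cost of leaving the current holdings. Under a return law $P$, she maximizes
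\[
G_P(\omega)=-\rho_P(-\omega^\top R)-c(\omega),\qquad\omega\in\cW .
\]
We require the risk function $\rho$ to be $C_\rho$-Lipschitz on laws on $[-1,1]$, with respect to the 1-Wasserstein distance $W_1$.

\medskip\noindent\textbf{Example 1 (Mean--Variance).} For a loss $Z$, let $\rho(Z)=\E Z+\frac\gamma2\mathrm{Var}(Z)$. Both $\E Z^2$ and $(\E Z)^2$ are 2-Lipschitz, so we may take $C_\rho=1+2\gamma$.

\medskip\noindent\textbf{Example 2 (Mean--CVaR).} Let $\rho(Z)=\E Z+\frac\Gamma2\min_z\{z+\E(Z-z)^+/(1-\beta)\}$. We may take $C_\rho=1+\Gamma/(2(1-\beta))$.

\medskip
Given a generated law $\widehat Q_x$, the investor chooses a maximizer $\widehat\omega$ of $G_{\widehat Q_x}$. Her suboptimality gap is
\[
\Gap(x)=\max_{\omega\in\cW}G_{P_x}(\omega)-G_{P_x}(\widehat\omega).
\]

\section{Generating Return Scenarios with Filtered Diffusion Models}\label{sec:method}

We index noise levels by the signal-to-noise ratio $s$ and write
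\[
Y_s=sR+B_s,\qquad m(y,s;x)=\E[R\mid Y_s=y,X=x],
\]
where $B$ is an independent standard Brownian motion in $\mathbb R^D$. The usual forward sample $\sqrt{\bar\zeta}R+\sqrt{1-\bar\zeta}\,\epsilon$ is a multiple of $Y_s$ with $s=\bar\zeta/(1-\bar\zeta)$.

A \emph{denoiser} is any measurable function $\widehat m(y,s;x)$ with values in $[-1,1]^D$. For $s>0$, a noise predictor $\widehat\epsilon$ corresponds to $\widehat m=(y-\sqrt s\,\widehat\epsilon)/s$, and its loss is $s\|R-\widehat m\|^2$. Clipping $\widehat m$ to the cube can only reduce the loss.

\medskip\noindent\textbf{Schedule and loss.} Fix positive integers $J$, $L$ and $M$ with
\begin{equation}\label{eq:params}
L\ge2^J,\qquad M\ge2^J\ln(2M).
\end{equation}
Let $\tau_j=2^j/D$. Stage $0$ is $[0,\tau_0)$, and stage $j$ is $[\tau_{j-1},\tau_j)$ for $1\le j\le J$. Divide each stage into $L$ equal steps. This gives a grid $0=s_0<\dots<s_N=\tau_J$, with $N=(J+1)L$ and $\Delta_n=s_{n+1}-s_n$. The training loss is
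\begin{equation}\label{eq:loss}
\mathcal L(\widehat m)=\frac1{ND}\sum_{n=0}^{N-1}\E\|R-\widehat m(Y_{s_n},s_n;X)\|^2 .
\end{equation}

\medskip\noindent\textbf{Reverse process.} For the observed $x$, simulate $M$ independent paths of
\begin{equation}\label{eq:reverse}
\widetilde Y_0=0,\qquad \widetilde Y_{n+1}=\widetilde Y_n+\Delta_n\widehat m(\widetilde Y_n,s_n;x)+\sqrt{\Delta_n}\,\epsilon_n,\qquad\epsilon_n\sim\mathcal N(0,I_D).
\end{equation}
This is the DDPM update of \cite{ho,source} in the present coordinates. Let $S_j^k$ be the average of the $L$ denoiser outputs of path $k$ in stage $j$, and let $\xi_j^k=S_j^k-S_{j-1}^k$.

\medskip\noindent\textbf{Spectral filter.} Start with weights $p_0^k=1$. For $j=1,\dots,J$, set $p_j^k=p_{j-1}^k$ and repeat the following two steps.
\begin{enumerate}
\item Find the largest eigenvalue of $\frac1M\sum_kp_j^k\,\xi_j^k(\xi_j^k)^\top$ and a corresponding unit eigenvector $v$. If the eigenvalue is at most $600/\tau_j$, move to the next $j$.
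\item Otherwise put $z^k=(v^\top\xi_j^k)^2$ and $z^*=\max\{z^k:p_j^k>0\}$, and multiply each $p_j^k$ by $1-z^k/z^*$.
\end{enumerate}
Weight removed at stage $j$ is frozen at the previous position $S_{j-1}^k$. With $p_{J+1}^k=0$, the output is
\begin{equation}\label{eq:output}
\widehat Q_x=\frac1M\sum_{k=1}^M\sum_{j=0}^J(p_j^k-p_{j+1}^k)\,\mathrm{Dirac}(S_j^k).
\end{equation}
Each execution of step 2 turns a positive weight into zero, so there are at most $M$ of them in total. Since $\widehat Q_x$ is a finite set of weighted scenarios, the usual quadratic and linear programs apply.

\medskip\noindent\textbf{Key modifications.} The procedure differs from \cite{source} in two ways, apart from its schedule. The loss measures error in returns rather than in noise, and the paths are filtered together. Section~\ref{sec:lower} shows that our per-asset guarantee fails if either change is undone.

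\section{Error Analysis}\label{sec:error}

Section~\ref{sec:setup} introduces the error measures, and Section~\ref{sec:upper} bounds the error of the filtered sampler. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:stat} treats training on finitely many days.

\subsection{Setup and preliminary results}\label{sec:setup}

Even the exact denoiser generally has a positive loss, so we work with the excess over it:
\[
e_x(s)=\E\big[\|\widehat m(Y_s,s;x)-m(Y_s,s;x)\|^2\,\big|\,X=x\big].
\]
Let $\lfloor u\rfloor$ be the last grid point not exceeding $u$. The \emph{loss profile} and the \emph{excess loss per asset} are
\[
\cE_x(s)=\int_0^{s\wedge\tau_J}e_x(\lfloor u\rfloor)\,du,\qquad
\delta^2=\mathcal L(\widehat m)-\mathcal L(m)=\frac1{ND}\sum_{n<N}\E\,e_X(s_n).
\]

Call $\phi:[-1,1]^D\to[-1,1]$ \emph{$h$-regular} if there is a matrix $A$ with $\|A\|_F^2\le h$ such that $|\phi(z)-\phi(z')|\le\|A(z-z')\|$ for all $z,z'$. For a class $\Phi$ of such functions, define
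\[
d_\Phi(P,Q)=\sup_{\phi\in\Phi}|\E_P\phi-\E_Q\phi|,\qquad \MC(\Phi)=\sup_\nu\E\,d_\Phi(\nu,\nu_M).
\]
Here $\nu$ ranges over laws on the cube, and $\nu_M$ is the empirical law of $M$ independent draws from $\nu$. So $\MC(\Phi)$ is the worst-case Monte Carlo error of a perfect generator.

Our main example is the class $\Phi_h$ of functions $\varphi(\omega^\top z)$, where $\omega\in\cW_h$ and $\varphi$ is 1-Lipschitz with $\varphi(0)=0$. By Kantorovich duality, its distance is
\[
d_h(P,Q)=\sup_{\omega\in\cW_h}W_1\big(\mathrm{Law}_P(\omega^\top R),\mathrm{Law}_Q(\omega^\top R)\big).
\]
We use three published results.

\begin{lemma}\label{lem:known}
\begin{itemize}
\item[(a)] \cite{gsv} Let $R$ be bounded and $\mmse(s)=\E\|R-\E[R\mid Y_s]\|^2$. The mutual information satisfies $I(R;Y_s)=\frac12\int_0^s\mmse(u)\,du$.
\item[(b)] \cite[Lemma 1]{oliveira} Let $V_1,\dots,V_M$ be i.i.d.\ vectors with $\|V_1\|^2\le b$ and $\E V_1V_1^\top\preceq I$. Then $\frac1M\sum_kV_kV_k^\top\preceq3I$ with probability at least $1-(2M)^2e^{-M/(8b)}$.
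\item[(c)] \cite{boed} Let $\nu$ be supported in a centered Euclidean ball of radius $b$. The expected supremum, over unit directions, of the $W_1$ distance between the projections of $\nu$ and $\nu_M$ is at most $Cb/\sqrt M$. Hence $\MC(\Phi_h)\le C\sqrt{\kappa/M}$.
\end{itemize}
\end{lemma}

\subsection{Error bounds for the filtered sampler}\label{sec:upper}

The following is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[Error of the Filtered Sampler]\label{thm:main}
Suppose Assumption~\ref{ass:bounded} and \eqref{eq:params} hold. For every denoiser, every $x$, every $h\ge1/D$ and every class $\Phi$ of $h$-regular functions,
\begin{equation}\label{eq:main}
\E\,d_\Phi(P_x,\widehat Q_x)\le
\underbrace{C\int_0^1\sqrt{1\wedge\cE_x(h/r^2)}\,dr}_{(i)}
+\underbrace{C\sqrt\kappa\,J\,2^{-J/2}}_{(ii)}
+\underbrace{\MC(\Phi)}_{(iii)} .
\end{equation}
For $\Phi=\Phi_h$, term (iii) can be absorbed into term (ii).
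\end{theorem}

The terms have the following meanings.
\begin{itemize}
\item Term (i) is the network's error. At signal-to-noise ratio $h/r^2$, the noise in a portfolio return has standard deviation at most $r$. Mistakes made after that point matter only at scales below $r$.
\item Term (ii) accounts for discretization and for ending at $\tau_J$.
\item Term (iii) accounts for using finitely many scenarios.
\end{itemize}
The sampler does not know $h$, $\Phi$ or $\cE_x$. In particular, it does not need to know at which noise level the network becomes unreliable. The theorem also applies to any other stochastic program whose costs are $h$-regular.

\begin{theorem}[Suboptimality Gap]\label{thm:gap}
Under the conditions of Theorem~\ref{thm:main}, for every problem of Section~\ref{sec:problem},
\[
\E\,\Gap(X)\le2C_\rho\,\E\,d_h(P_X,\widehat Q_X)\le C\,C_\rho\sqrt\kappa\,J\,\big(\delta+2^{-J/2}\big).
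\]
\end{theorem}

For a target $\varepsilon\le1/2$, take $J=\lceil2\log_2(1/\varepsilon)\rceil$. If $\delta\le\varepsilon$, the expected gap is $O(C_\rho\sqrt\kappa\,\varepsilon\log(1/\varepsilon))$. It suffices to use $O(\varepsilon^{-2}\log(1/\varepsilon))$ paths, each with that many steps, whatever $D$ and $K$ are.

A diversification constraint need not be imposed in advance. Every nonzero $\omega$ equals $\sqrt D\|\omega\|$ times an element of $\cW_{1/D}$. So if $\omega^*$ is a true optimum, then
\[
\Gap(x)\le C_\rho\sqrt D\,\big(\|\omega^*\|+\|\widehat\omega\|\big)\,d_{1/D}(P_x,\widehat Q_x),
\]
and only the concentration of these two portfolios matters.

Heavy tails affect the bound on $d_h$ only through the logarithm. Suppose that $\E[R_i^2\mid X]\le\sigma^2$, and train on returns winsorized at $b=\sigma^2/\varepsilon$, where $\varepsilon\le\sigma/2$. Winsorization moves each portfolio law by at most $\varepsilon$ in $W_1$. In the original units, the bound on $d_h$ for the winsorized law is $C\sqrt\kappa J(\delta+b2^{-J/2})$. With $J=\lceil4\log_2(\sigma/\varepsilon)\rceil$ and $\delta\le\varepsilon$, the total error is $O(\sqrt\kappa\,\varepsilon\log(\sigma/\varepsilon))$.

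\subsection{Optimality of the bounds}\label{sec:lower}

In this section the return law does not depend on $x$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bounds for All Procedures]\label{thm:lower}
Let $1/h\in\{1,\dots,D\}$.
\begin{itemize}
\item[(a)] Let $\cB:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\cB(2s)\le2^q\cB(s)$ for all $s$ and some integer $q\ge1$. Let $L\ge4^{J+2}/\cB(\tau_0)$. There are two laws $P,P'$ on the cube and one denoiser such that, under each law, $\cE(s)\le\cB(s)$ for all $s\ge\tau_0$, while
\[
d_h(P,P')\ge c_q\int_0^1\sqrt{1\wedge\cB(h/r^2)}\,dr .
\]
The constant $c_q>0$ depends only on $q$.
\item[(b)] Let $\kappa\ge2$, $c=0$ and $\cW=\{\omega\in\cW_h:\omega\ge0,\ \one^\top\omega=1\}$. In either example of Section~\ref{sec:problem}, every rule that selects a portfolio from the denoiser has expected gap at least $1\wedge\delta\sqrt{\kappa/2}$ on some instance whose excess loss per asset is at most $\delta^2$.
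\end{itemize}
\end{theorem}

A procedure that is given the denoiser, even with its weights and unlimited computation, cannot distinguish $P$ from $P'$. Its expected error is therefore at least $d_h(P,P')/2$ under one of them. Hence, on a fine grid, term (i) of \eqref{eq:main} is the minimax error for every such profile.

Two profiles deserve mention.
\begin{itemize}
\item A uniform error per asset corresponds to $\cB(s)=D\delta^2s$. If $a=\sqrt\kappa\,\delta\le1$, the integral equals $a\ln(e/a)$. Both the factor $\sqrt\kappa$ and the logarithm are thus necessary for $d_h$.
\item Take $\cB\equiv1$ and $h=1/D$. Since $s_n\le2L\Delta_n$, the excess noise-prediction loss $\frac1N\sum_ns_ne(s_n)$ is at most $1$, or $1/D$ per asset. The error is nevertheless of constant order. So no sampler turns a small noise-prediction loss per asset into a dimension-free guarantee.
\end{itemize}

We next remove the filter. The standard sampler stopped at step $n$ returns $\widehat m(\widetilde Y_n,s_n)$.

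\begin{theorem}[Lower Bound for the Standard Sampler]\label{thm:ddpm}
Let $0<\delta\le1/e$, $L\ge16\ln(1/\delta)$, $n<N$ and $\theta=Ds_n$. There are a law on the cube and a denoiser, with $e(s)\le D\delta^2$ at every grid point, for which the standard sampler's $W_1$ error on the equal-weighted portfolio is at least
\[
\frac1{32}\max\Big\{\frac1{\sqrt{1+\theta}},\ 1\wedge\frac{\delta^2\theta}{\ln(1/\delta)}\Big\}.
\]
\end{theorem}

If the sampler runs to $s_n\ge1$, as is customary, the error can be $1/32$ once $\delta^2/\ln(1/\delta)\ge1/D$. For every stopping level, the bound is at least a constant times $(\delta^2/\ln(1/\delta))^{1/3}$.

\subsection{Finite-sample analysis for token-wise factor models}\label{sec:stat}

We now show that a small $\delta$ can be learned from a number of days that does not grow with $D$.

\begin{assumption}\label{ass:factor}
\begin{enumerate}
\item[(1)] $R_i=g(x_i,F)+U_i$, where the common shock $F$ is independent of $X$, and $\E[e^{v^\top U}\mid X,F]\le e^{\lambda\|v\|^2/2}$ for some $\lambda>0$ and all $v$.
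\item[(2)] There are finitely many functions $g_\alpha:\mathbb R^K\to[-1,1]$ and an index $\alpha(F)$ such that
\[
\frac1D\sum_i\E\big(g(x_i,F)-g_{\alpha(F)}(x_i)\big)^2\le\eapp^2 .
\]
\end{enumerate}
\end{assumption}

Part (1) allows dependent, heteroskedastic and non-Gaussian residuals. By Hoeffding's lemma, it holds with $\lambda=1$ when the residuals are centered and independent given $(X,F)$. Part (2) quantizes the common shock. If $F$ is bounded and $k$-dimensional and $g$ is Lipschitz in $F$, then $O(\eapp^{-k})$ functions suffice, for every $D$.

Let $\pi_\alpha=\Pr(\alpha(F)=\alpha)$ and define
\begin{equation}\label{eq:attention}
m_i^\circ(y,s;x)=\sum_\alpha\mathrm{softmax}_\alpha\Big(\ln\pi_\alpha+\sum_{l=1}^D\big[g_\alpha(x_l)y_l-\tfrac s2g_\alpha(x_l)^2\big]\Big)\,g_\alpha(x_i).
\end{equation}
This network embeds each asset's factors, pools across assets once, and applies a softmax. As with the token-wise conditioning of \cite{source}, its parameters are shared across assets.

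\begin{theorem}[From Data to Decisions]\label{thm:stat}
Suppose Assumption~\ref{ass:bounded} and \eqref{eq:params} hold. Let $\cH$ be a finite class of denoisers. Let $\widehat m$ minimize \eqref{eq:loss} over $\cH$, with the law of $(X,R)$ replaced by the empirical law of $T$ independent copies. Put $\delta_\cH^2=\min_{m'\in\cH}\mathcal L(m')-\mathcal L(m)$. Then
\[
\E\,\Gap(X)\le C\,C_\rho\sqrt\kappa\,J\Big(\delta_\cH+\sqrt{\frac{\ln|\cH|}T}+2^{-J/2}\Big).
\]
Suppose also that Assumption~\ref{ass:factor} holds, that $4^J\le L\wedge(D/\lambda)$, and that some member of $\cH$ is within $\eapp$ of $m^\circ$ in every coordinate. Then $\delta_\cH\le C(\eapp+2^{-J/2})$.
\end{theorem}

For a token-wise network with finite-precision weights, $\ln|\cH|$ is at most the number of stored bits, which does not involve $D$. The number of assets appears only in the condition $4^J\le D/\lambda$. Adding assets relaxes this condition and allows $2^{-J/2}$ to fall to order $(\lambda/D)^{1/4}$. The proof is in Appendix~\ref{app:stat}.

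\section{Conclusions}\label{sec:conclusion}

We identified, up to constants, the accuracy with which a denoiser's loss profile determines the laws of portfolio returns. A spectral filter on top of the standard sampler attains this accuracy. For diversified portfolios, the tolerable loss per asset, the number of network evaluations and, in token-wise factor models, the number of training days are all independent of the number of assets.

Several questions remain. For the mean--variance and mean--CVaR gaps themselves, our upper and lower bounds differ by a logarithm and by the factor $C_\rho$. Theorem~\ref{thm:stat} treats independent days only. Finally, the filter threshold was chosen for a short proof, and we have not tested the method on market data.

\appendix
\section{Appendix}

\subsection{Proofs of Results in Section~\ref{sec:upper}}\label{app:main}

Fix $x$ and omit it from the notation. Let $\PP$ be the law of the true path $(Y_{s_n})_{n\le N}$ and $\QQ$ the law of the generated path \eqref{eq:reverse}. A superscript $n$ denotes restriction to the first $n$ steps. The vectors $S_j$ and $\xi_j$ are functions of the path up to $\tau_j$, so they are defined under both laws. Write $P^{[s]}$ for the law of $Y_s$ when $R\sim P$.

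We need two lemmas, which we prove after the theorems. The first part of Lemma~\ref{lem:kl} is standard; see, for example, \cite{abz}.

\begin{lemma}\label{lem:kl}
\begin{itemize}
\item[(a)] For $n\le N$,
\[
0\le2\KL(\PP^n\|\QQ^n)-\cE(s_n)\le\frac{\max\{\tau_0,s_n\}}L\,\E\|R-\E R\|^2 .
\]
\item[(b)] If $\widehat m$ is the exact denoiser of a law $P'$ on the cube, then for $j\le J$,
\[
\cE(\tau_j)\le2\KL\big(P^{[\tau_j]}\,\|\,P'^{[\tau_j]}\big)+4^{j+1}/L .
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:moment}
Let $j\le J$ and $\cE(\tau_j)\le1$. Along the true path, $\E(S_j-R)(S_j-R)^\top\preceq(8/\tau_j)I$. If $j\ge1$, then also $\E_\PP\,\xi_j\xi_j^\top\preceq(49/\tau_j)I$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For all integers $j\ge0$, put
\[
r_j=\sqrt{h/\tau_j}=\sqrt{\kappa2^{-j}},\qquad a_j=\cE(\tau_j)+2^{j-J}.
\]
For $j\le J$, let $\Lambda_j>0$ be the density of $\PP$ with respect to $\QQ$ on paths up to $\tau_j$, and let $\KL_j=\E_\PP\ln\Lambda_j$. Lemma~\ref{lem:kl}(a) and $L\ge2^J$ give $2\KL_j\le a_j$.

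Let $j_0$ be the first index with $r_j\le1$. Since $\kappa\ge1$, we have $r_{j_0}>2^{-1/2}$. We will show that
\begin{equation}\label{eq:dyadic}
\E\,d_\Phi(P,\widehat Q)\le C\sum_{j\ge j_0}r_j\sqrt{1\wedge a_j}+\frac2M+\MC(\Phi).
\end{equation}
If $a_{j_0}>1$, this follows from $d_\Phi\le2$. Otherwise let $j_1$ be the last index with $a_j\le1$. Then $j_0\le j_1\le J$, and Lemma~\ref{lem:moment} applies to every $j\le j_1$.

\medskip\noindent\emph{Step 1: an ideal filter.} For one path, set $b_0=1$ and
\[
b_j=\mathbb I\{\Lambda_i\ge\tfrac12\text{ for all }1\le i\le j\}\quad(1\le j\le j_1),\qquad b_j=0\quad(j>j_1).
\]
These weights are used only in the analysis. Let $\psi(z)=z\ln z-z+1$. Under $\QQ$, $\Lambda_j$ is a martingale, so $\psi(\Lambda_j)$ is a nonnegative submartingale with mean $\KL_j$. Since $\psi>1/7$ on $(0,\frac12]$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\QQ(b_j=0)\le7\KL_j\qquad(j\le j_1).
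\end{equation}
Write $\langle\cdot\rangle$ for the average over the $M$ paths, and put $\eta_j=\langle1-b_j\rangle$. By \eqref{eq:doob}, and because $a_j>1$ for $j>j_1$,
\begin{equation}\label{eq:eta}
\E\eta_j\le4(1\wedge a_j)\qquad(j\le J).
\end{equation}

For $1\le j\le j_1$ we have $b_j\le2\Lambda_j$. By Lemma~\ref{lem:moment}, the vector $V=b_j\xi_j\sqrt{\tau_j}/10$ therefore satisfies $\E_\QQ VV^\top\preceq I$. Also $\|V\|^2\le2^j/25$, since $\|\xi_j\|^2\le4D$. By Lemma~\ref{lem:known}(b) and \eqref{eq:params}, the event
\[
\Omega=\big\{\langle b_j\xi_j\xi_j^\top\rangle\preceq(300/\tau_j)I\ \text{ for all }1\le j\le J\big\}
\]
fails with probability at most
\[
\sum_{j=1}^J(2M)^2e^{-3M2^{-j}}\le\sum_{i\ge0}(2M)^{2-3\cdot2^i}\le\frac1M .
\]
Its complement contributes at most $2/M$ to \eqref{eq:dyadic}.

\medskip\noindent\emph{Step 2: the actual filter removes little weight.} Work on $\Omega$. An update in stage $i$ removes weight $p_i^kz^k/z^*$ from path $k$. Just before the update,
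\[
\langle p_iz\rangle>600/\tau_i,\qquad\langle b_ip_iz\rangle\le300/\tau_i .
\]
So at least half of the removed weight comes from paths with $b_i=0$. These paths also have $b_j=0$ for all $j\ge i$, and each path loses at most one unit of weight overall. Summing over the updates in stages $i\le j$ gives
\begin{equation}\label{eq:removed}
\langle1-p_j\rangle\le2\eta_j .
\end{equation}

\medskip\noindent\emph{Step 3: the two filters are close.} Fix $\phi\in\Phi$ with matrix $A$. Put $\phi_j=\phi(S_j)-\phi(S_{j-1})$, so that $|\phi_j|\le\|A\xi_j\|$. For any weights $1=q_0\ge\dots\ge q_J\ge q_{J+1}=0$, summation by parts from $j_0$ onward and $|\phi|\le1$ give
\begin{equation}\label{eq:telescope}
\Big|\sum_{j=0}^J(q_j-q_{j+1})\phi(S_j)-\phi(S_{j_0})-\sum_{j=j_0+1}^Jq_j\phi_j\Big|\le2(1-q_{j_0}).
\end{equation}
The filter's stopping rule gives $\langle p_j\|A\xi_j\|^2\rangle\le600r_j^2$. On $\Omega$ we also have $\langle b_j\|A\xi_j\|^2\rangle\le300r_j^2$. Since $|p_j-b_j|=p_j(1-b_j)+b_j(1-p_j)$, the Cauchy--Schwarz inequality and \eqref{eq:removed} yield
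\[
\big\langle|p_j-b_j|\,|\phi_j|\big\rangle\le\sqrt{\eta_j\cdot600r_j^2}+\sqrt{2\eta_j\cdot300r_j^2}\le49r_j\sqrt{\eta_j}.
\]
Let $\widehat Q^b$ be \eqref{eq:output} with $b$ in place of $p$. Applying \eqref{eq:telescope} to both sets of weights, we obtain on $\Omega$
\begin{equation}\label{eq:step3}
d_\Phi(\widehat Q,\widehat Q^b)\le6\eta_{j_0}+49\sum_{j=j_0+1}^Jr_j\sqrt{\eta_j}.
\end{equation}
By \eqref{eq:eta}, Jensen's inequality and $r_{j_0}>2^{-1/2}$, the expectation of the right side is bounded by the first term of \eqref{eq:dyadic}.

The ideal weights of a path are zero or one and depend on that path alone. Thus $\widehat Q^b$ is the empirical law of $M$ independent points from a law $Q^b$ on the cube. Hence $\E\,d_\Phi(\widehat Q^b,Q^b)\le\MC(\Phi)$.

\medskip\noindent\emph{Step 4: the ideal filter is accurate.} By Lemma~\ref{lem:moment},
\[
\Big|\E_P\phi-\E_\PP\phi(S_{j_0})-\sum_{j=j_0+1}^{j_1}\E_\PP\phi_j\Big|\le\E\|A(R-S_{j_1})\|\le3r_{j_1}.
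\]
By \eqref{eq:telescope} and \eqref{eq:doob},
\[
\Big|\E_{Q^b}\phi-\E_\QQ\phi(S_{j_0})-\sum_{j=j_0+1}^{j_1}\E_\QQ[b_j\phi_j]\Big|\le7a_{j_0}.
\]
We compare the two expansions term by term. Pinsker's inequality gives $|\E_\PP\phi(S_{j_0})-\E_\QQ\phi(S_{j_0})|\le\sqrt{a_{j_0}}$. For $j_0<j\le j_1$, the Cauchy--Schwarz inequality gives
\[
\big|\E_\PP\phi_j-\E_\QQ[b_j\phi_j]\big|^2
\le\E_\QQ\frac{(\Lambda_j-b_j)^2}{\Lambda_j+b_j}\cdot\E_\QQ\big[(\Lambda_j+b_j)\phi_j^2\big].
\]
Since $b_j\le2\Lambda_j$, the second factor is at most $3\E_\PP\|A\xi_j\|^2\le147r_j^2$. For the first factor,
\[
\frac{(\Lambda_j-b_j)^2}{\Lambda_j+b_j}\le2\big(\sqrt{\Lambda_j}-\sqrt{b_j}\big)^2\le4\big(\sqrt{\Lambda_j}-1\big)^2+4(1-b_j).
\]
The Hellinger bound $\E_\QQ(\sqrt{\Lambda_j}-1)^2\le\KL_j$ and \eqref{eq:doob} show that this factor is at most $32\KL_j\le16a_j$. Therefore
\[
d_\Phi(P,Q^b)\le8\sqrt{a_{j_0}}+49\sum_{j=j_0+1}^{j_1}r_j\sqrt{a_j}+3r_{j_1}.
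\]
Finally, $r_{j_1}=\sqrt2\,r_{j_1+1}\sqrt{1\wedge a_{j_1+1}}$. Together with Step 3, this proves \eqref{eq:dyadic}.

\medskip\noindent\emph{Step 5: summation.} The interval $(r_{j+1},r_j]$ has length $(1-2^{-1/2})r_j$, and $\cE(h/r^2)\ge\cE(\tau_j)$ on it. Hence
\[
\sum_{j\ge j_0}r_j\sqrt{1\wedge\cE(\tau_j)}\le4\int_0^1\sqrt{1\wedge\cE(h/r^2)}\,dr .
\]
Also $\sum_{j\ge0}r_j\sqrt{1\wedge2^{j-J}}\le(J+4)\sqrt\kappa\,2^{-J/2}$. Condition \eqref{eq:params} implies $M\ge2^J$. So both $2/M$ and the bound of Lemma~\ref{lem:known}(c) are absorbed into term (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
On $\cW$, the functions $G_{P_x}$ and $G_{\widehat Q_x}$ differ by at most $C_\rho d_h(P_x,\widehat Q_x)$. This gives the first inequality.

Let $\delta_i(x)^2$ be the average of $e_x(s_n)/D$ over the grid points of stage $i$. That stage has length at most $2^i/D$, so
\[
\cE_x(\tau_j)\le\sum_{i\le j\wedge J}2^i\delta_i(x)^2 .
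\]
The intervals $(r_j,r_{j-1}]$, $j\ge1$, cover $(0,1]$. Thus
\[
\int_0^1\sqrt{\cE_x(h/r^2)}\,dr\le\sum_{j\ge1}r_{j-1}\sqrt{\cE_x(\tau_j)}
\le\sqrt{2\kappa}\sum_{i=0}^J\delta_i(x)\sum_{j\ge i}2^{(i-j)/2}\le5\sqrt\kappa\sum_{i=0}^J\delta_i(x).
\]
Since $\sum_i\E\delta_i(X)^2=(J+1)\delta^2$, we have $\sum_i\E\delta_i(X)\le(J+1)\delta$. Now average Theorem~\ref{thm:main} over $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kl}]
(a) Given $R$, the true increments are independent with laws $\mathcal N(\Delta_iR,\Delta_iI)$. By the chain rule, the relative entropy of this conditional law with respect to $\QQ^n$ has mean
\[
\tfrac12\sum_{i<n}\Delta_i\,\E\|R-\widehat m(Y_{s_i},s_i)\|^2=\tfrac12\cE(s_n)+\tfrac12\sum_{i<n}\Delta_i\,\mmse(s_i).
\]
This mean also equals $\KL(\PP^n\|\QQ^n)+I(R;Y_{s_n})$, because $Y_{s_n}$ is sufficient for $R$. Lemma~\ref{lem:known}(a) gives
\[
2\KL(\PP^n\|\QQ^n)-\cE(s_n)=\int_0^{s_n}\big(\mmse(\lfloor u\rfloor)-\mmse(u)\big)\,du .
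\]
As $\mmse$ is nonincreasing, the integral lies between $0$ and $\mmse(0)\max_{i<n}\Delta_i$. On our grid, $\Delta_i\le\max\{\tau_0,s_i\}/L$.

(b) Let $\PP'$ be the law of the true path when $R\sim P'$. By sufficiency, the relative entropy of $\PP$ with respect to $\PP'$ up to $\tau_j$ is $\KL(P^{[\tau_j]}\|P'^{[\tau_j]})$. It remains to bound $\E_\PP\ln(d\PP'/d\QQ)$.

Consider a step of length $\Delta$. Let $R'$ follow the current posterior $\nu$ under $P'$, whose mean is $\mu=\widehat m$. At increment $z$, the ratio of the transition densities of $\PP'$ and $\QQ$ is
\[
\E_\nu\exp\big((R'-\mu)^\top(z-\Delta\mu)-\tfrac\Delta2\|R'-\mu\|^2\big).
\]
Under $\PP$ we have $z=\Delta R+\sqrt\Delta\,\epsilon$. By Jensen's inequality in $\epsilon$, the expected logarithm of the ratio, given $R$ and the past, is at most
\[
\ln\E_\nu\exp\big(\Delta(R'-\mu)^\top(R-\mu)\big)\le2\Delta^2D^2 .
\]
The last bound is Hoeffding's lemma for a centered variable whose range has length at most $4D$. These terms sum to at most $2D^2\tau_j^2/L=2\cdot4^j/L$. The first inequality in (a) completes the proof.
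\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
Let $v$ be a unit vector. The conditional mean estimates $v^\top R$ at least as well as $v^\top Y_s/s$ or $0$. Therefore, for $s$ in stage $j$,
\[
\E\big(v^\top(m(Y_s,s)-R)\big)^2\le(1/s)\wedge D\le2/\tau_j .
\]
Stage $j$ has length at least $\tau_j/2$, so the average of $e(s_n)$ over it is at most $2\cE(\tau_j)/\tau_j\le2/\tau_j$. The inequalities of Jensen and Minkowski give
\[
\|v^\top(S_j-R)\|_{L^2}\le2\sqrt{2/\tau_j}.
\]
For $j\ge1$, the same bound holds with $j-1$ in place of $j$. Hence $\|v^\top\xi_j\|_{L^2}\le(\sqrt8+4)/\sqrt{\tau_j}\le7/\sqrt{\tau_j}$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let the first $1/h$ assets share a return $Z$, and let the others return zero. The equal-weighted portfolio of these assets lies in $\cW_h$ and returns $Z$. Observing $Y_s$ is equivalent to observing $Z+rG$, where $G$ is standard normal and $r=\sqrt{h/s}$. We will perturb a Cantor law for $Z$ at every scale.

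Put $k(r)=1\wedge\cB(h/r^2)$. This function is nonincreasing, and the doubling condition gives
\begin{equation}\label{eq:doubling}
\sqrt{k(r')}\le2^{q/2}(r/r')^q\sqrt{k(r)}\qquad(0<r'\le r).
\end{equation}
Let $d=q+1$ and $w_l=(2d+1)^{-l}$. Set $k_0=0$, and for $l\ge1$ set
\[
k_l=k(w_l),\qquad\eta_l=c_0\sqrt{k_l-k_{l-1}},
\]
where $c_0\in(0,1]$ will depend only on $q$. Let $Z=\sum_{l\ge1}w_lI_l\in[0,\frac12]$, with independent digits $I_l\in\{0,\dots,d\}$ distributed as
\[
P'(I_l=u)=2^{-d}\tbinom du,\qquad P(I_l=u)=2^{-d}\tbinom du\big(1+\eta_l(-1)^u\big).
\]
We use the exact denoiser of $P'$, whose loss profile under $P'$ is zero.

\medskip\noindent\emph{The laws are far apart.} Note that $d\sum_{l>i}w_l=w_i/2$. If two digit sequences first differ at index $i$, their values of $Z$ differ by at least $w_i/2$. Their values of $\sum_lw_l(-1)^{I_l}$ differ by at most $3w_i$. This sum is therefore a 6-Lipschitz function of $Z$. Its mean is $0$ under $P'$ and $\sum_lw_l\eta_l$ under $P$. Hence
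\[
d_h(P,P')\ge\frac16\sum_lw_l\eta_l .
\]
Since $c_0\sqrt{k_l}\le\sum_{i\le l}\eta_i$, we also have
\[
c_0\int_0^1\sqrt{k(r)}\,dr\le\sum_{l\ge1}w_{l-1}\sum_{i\le l}\eta_i\le2(2d+1)\sum_iw_i\eta_i .
\]
These two displays give the stated lower bound.

\medskip\noindent\emph{The loss is small.} Fix $r>0$, and let $i\ge0$ be the number of indices $l\ge1$ with $w_l\ge r$. The $l$th digit has $\chi^2$-divergence $\eta_l^2$. So the first $i$ digits have relative entropy at most $c_0^2k_i\le c_0^2k(r)$.

The remaining digits form $V=r^{-1}\sum_{l>i}w_lI_l$, which lies in $[0,d+1]$ because $w_{i+1}<r$. Let $p$ and $p'$ be the densities of $V+G$ under the two laws, and let $p_G$ be the density of $G$. Change the laws of the digits one at a time. Changing digit $l$ produces $\eta_l2^{-d}$ times an averaged $d$th finite difference of $p_G$ with step $w_l/r$. Consequently
\[
|p(y)-p'(y)|\le\sum_{l>i}\eta_l(w_l/r)^d\sup_{0\le v\le d+1}|p_G^{(d)}(y-v)|,
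\qquad p'(y)\ge\inf_{0\le v\le d+1}p_G(y-v).
\]
The square of the supremum divided by the infimum is integrable in $y$. Using \eqref{eq:doubling} and $d=q+1$, we obtain, with constants depending only on $q$,
\[
\int\frac{(p-p')^2}{p'}\le C_q\Big(\sum_{l>i}\eta_l(w_l/r)^d\Big)^2\le C_q'c_0^2k(r)\Big(\sum_{l>i}w_l/r\Big)^2\le4C_q'c_0^2k(r).
\]
Now $Z+rG$ is a function of the first $i$ digits and $V+G$, which are independent. By data processing, we can choose $c_0$ so that
\[
\KL\big(P^{[s]}\|P'^{[s]}\big)\le2^{-q-2}\cB(s)\qquad\text{for all }s>0 .
\]
For $s\ge\tau_0$, let $j$ be the first index with $\tau_j\ge s\wedge\tau_J$. Then $j\le J$ and $\tau_j\le2s$. Lemma~\ref{lem:kl}(b) gives
\[
\cE(s)\le\cE(\tau_j)\le2^{-q-1}\cB(2s)+4^{J+1}/L\le\cB(s).
\]

(b) Since $\kappa\ge2$, there are two disjoint groups of $1/h$ assets. Let $a=1\wedge\delta\sqrt{\kappa/2}$. Let $v$ equal $a$ on the first group, $-a$ on the second and $0$ elsewhere. Under each of the deterministic laws $R=\pm v$, the zero denoiser has excess loss $2a^2/\kappa\le\delta^2$ per asset.

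The objective is $\omega^\top R$ in Example 1 and $(1+\Gamma/2)\omega^\top R$ in Example 2. Under each law, some feasible portfolio returns $a$. A rule that sees only the denoiser has expected return zero when averaged over the two laws. Its expected gap is thus at least $a$ under one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ddpm}]
We give one instance for each term in the maximum.

\medskip\noindent\emph{Stopping too early.} Let $R=\pm a\one$ with equal probabilities, where $a=\frac12(1+\theta)^{-1/2}$. Use the exact denoiser $a\tanh(a\one^\top y)\one$. By \eqref{eq:reverse}, $\E|\one^\top\widetilde Y_n|\le a\theta+\sqrt\theta$. The generated equal-weighted return therefore has mean absolute value at most $a^2(a\theta+\sqrt\theta)\le3a/4$. The true value is $a$, so the error is at least $a/4$.

\medskip\noindent\emph{Stopping too late.} Let $R=0$ and put $\ell=\ln(1/\delta)\ge1$. If $\theta<4\ell$, the constant denoiser $\delta\one$ has error $\delta\ge\delta^2\theta/(4\ell)$, which suffices. Otherwise put
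\[
a=2\sqrt{\ell/\theta}\le1,\qquad p=1\wedge(\delta^2/a^2).
\]
Let $P'$ put mass $p$ at $a\one$ and the rest at $0$. For $s<s_n$, use the exact denoiser of $P'$. It equals $a\pi\one$, where $\pi=p\Lambda/(1-p+p\Lambda)$ and $\Lambda$ is the likelihood ratio of $a\one$ against $0$. Under the true law, $\E\Lambda=1$. Concavity gives $\E\pi^2\le\E\pi\le p$, so $e(s)\le Da^2p\le D\delta^2$.

At $s_n$, let the denoiser return $\one$ on $H=\{y:\one^\top y\ge a\theta\}$ and $0$ elsewhere. Then $e(s_n)\le De^{-a^2\theta/2}=D\delta^2$. At later levels let it return $0$.

Under $P'$, the event $Y_{s_n}\in H$ has probability at least $p/2$. Apply Lemma~\ref{lem:kl}(a) to $P'$, noting that $s_n\ge\tau_0$. The relative entropy of its path law with respect to $\QQ^n$ is at most
\[
\frac{\theta a^2p}{2L}=\frac{2\ell p}L\le\frac p8 .
\]
The Hellinger bound now gives $\sqrt{\Pr(\widetilde Y_n\in H)}\ge\sqrt{p/2}-\sqrt{p/8}=\sqrt{p/8}$. So the generated equal-weighted return has mean at least $p/8\ge\frac1{32}(1\wedge\delta^2\theta/\ell)$, while the true return is zero.
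\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

\begin{proof}
\emph{Estimation error.} We use the standard argument for bounded least squares. For $m'\in\cH$, let $Z_{m'}$ be the loss of $m'$ minus the loss of $m$ on one observation $(X,R)$, averaged over the grid, the assets and the injected noise. Put $\delta(m')^2=\E Z_{m'}$, and let $\bar Z_{m'}$ be the sample mean.

All values lie in $[-1,1]$. Hence $|Z_{m'}|\le4$ and $|(R_i-m_i')^2-(R_i-m_i)^2|\le4|m_i'-m_i|$. Jensen's inequality gives $\E Z_{m'}^2\le16\,\delta(m')^2$. Since $e^z\le1+z+z^2$ for $z\le1$,
\[
\E e^{-Z_{m'}/32}\le e^{-\delta(m')^2/64}.
\]
Multiplying over the $T$ observations, summing over $\cH$ and applying Jensen's inequality again, we obtain
\[
\E\max_{m'\in\cH}\big(\tfrac12\delta(m')^2-\bar Z_{m'}\big)\le\frac{32\ln|\cH|}T .
\]
Because $\widehat m$ minimizes $\bar Z$, we have $\E\bar Z_{\widehat m}\le\delta_\cH^2$. Thus
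\[
\E\,\delta(\widehat m)^2\le2\delta_\cH^2+\frac{64\ln|\cH|}T .
\]
The first claim follows by applying Theorem~\ref{thm:gap} conditionally on the training data.

\medskip\noindent\emph{Approximation error.} Condition on $(X,F)$. Assumption~\ref{ass:factor}(1) makes $U$ centered, and Assumption~\ref{ass:bounded} then gives $\E\|U\|^2\le D$. For any law $\nu$ and any vector $v$, the variational formula for relative entropy gives
\[
v^\top\E_\nu U\le\KL(\nu\|\mathrm{Law}(U))+\lambda\|v\|^2/2 .
\]
Optimizing over $v$ yields $\|\E_\nu U\|^2\le2\lambda\KL(\nu\|\mathrm{Law}(U))$. Take $\nu$ to be the posterior of $U$ given $V_s=sU+B_s$, and average. With Lemma~\ref{lem:known}(a), this gives
\[
\E\big\|\E[U\mid V_s]\big\|^2\le2\lambda I(U;V_s)\le\lambda sD .
\]
Using Lemma~\ref{lem:known}(a) once more,
\[
\KL\big(\mathrm{Law}(V_s)\,\|\,\mathcal N(0,sI)\big)=\frac s2\E\|U\|^2-I(U;V_s)=\frac12\int_0^s\E\big\|\E[U\mid V_u]\big\|^2du\le\frac{\lambda s^2D}4 .
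\]
Write $\mu=(g(x_i,F))_i$ and $\mu'=(g_{\alpha(F)}(x_i))_i$. Since $Y_s=s\mu+V_s$ and $V_s$ is centered,
\[
\KL\big(\mathrm{Law}(Y_s\mid X,F)\,\|\,\mathcal N(s\mu',sI)\big)\le\frac s2\|\mu-\mu'\|^2+\frac{\lambda s^2D}4 .
\]

Let $P_x'$ be the law of $\mu'$ given $X=x$. Because $F$ is independent of $X$, its exact denoiser is \eqref{eq:attention}. Joint convexity of relative entropy gives
\[
\E\,\KL\big(P_X^{[s]}\,\|\,P_X'^{[s]}\big)\le\frac{sD\eapp^2}2+\frac{\lambda s^2D}4 .
\]
By Lemma~\ref{lem:kl}(b) and $4^J\le L\wedge(D/\lambda)$, the loss profile of $m^\circ$ satisfies
\[
\E\,\cE_X(\tau_j)\le2^j\eapp^2+5\cdot4^{j-J}\qquad(j\le J).
\]
Stage $j$ has length at least $2^{j-1}/D$. The excess loss per asset in that stage is therefore at most
\[
2^{1-j}\,\E\,\cE_X(\tau_j)\le2\eapp^2+10\cdot2^{-J}.
\]
Averaging over the stages bounds $\delta(m^\circ)^2$ by the same quantity. Finally, $\delta(\cdot)$ is an $L^2$ distance from $m$, so $\delta_\cH\le\delta(m^\circ)+\eapp$.
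\end{proof}

\end{document}
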